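# The sharp growth condition on the number of knots in polynomial spline regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many knots a least-squares spline estimate can have under random design. The setting is a functional ANOVA model, possibly misspecified, fitted by splines of degree $m\ge1$ from a space of dimension $N$. Besides the usual variance and approximation terms, the squared $L_2$ error contains a term $Z^{2m}N^{-1+o(1)}$, where $Z$ is asymptotically the expected number of B-splines whose support holds no observation. We prove matching upper and lower bounds for this term. They confirm the conjecture of Huang (2003a) that the logarithm in his growth condition cannot be dropped, and they give the exact constant in front of it. The usual rate persists into a range where the empirical Gram matrix is singular with probability tending to one.

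*Keywords:* B-splines; Functional ANOVA models; Least-squares projection; Random design; Sharp threshold

## 1. Introduction

Rates of convergence for least-squares splines are usually obtained by showing that the empirical and theoretical norms are equivalent on the fitting space; see Stone (1994) and Huang (1998). Under this equivalence, Theorem 1 of Huang (2003a) bounds the squared error by a variance term of order $N/n$ plus the squared $L_2$ error of a bounded approximant. Here $n$ is the sample size and $N$ is the dimension of the space. For tensor product splines, Huang verified the equivalence when $N\log N/n\to0$, and he conjectured that the logarithm is needed. For ANOVA models he used a stronger condition.

Matrix concentration inequalities have since shown that $N\log N/n\to0$ suffices for many spaces, including ANOVA spline spaces (Belloni et al., 2015; Chen and Christensen, 2015). A small constant may replace the limit zero (Cohen et al., 2013). Oliveira (2016) and Mourtada (2022) remove the logarithm under moment or small-ball conditions, but B-splines do not satisfy these conditions uniformly. All of these arguments need a lower bound on the empirical Gram matrix, and none says what happens to the estimate when that bound fails.

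We go beyond these results in two ways. First, we prove an error bound that does not require equivalence of the norms, or even a nonsingular Gram matrix. Second, we prove a matching lower bound, valid for every least-squares solution. Together they locate the point at which the method breaks down. For example, take an additive cubic spline with $J$ equal knot intervals per variable, a uniform design, and $n\sim\gamma J\log J$. The usual rate holds if $\gamma>5/24$, and the error tends to infinity if $\gamma<5/24$. The Gram matrix is singular with probability tending to one as soon as $\gamma<1/4$. The failure is caused by sparse regions of the design, whose effect on local polynomial estimates was studied by Seifert and Gasser (1996).

Section 2 states the main result and Section 3 derives the thresholds. The proof is in Section 4, and the lemmas it uses are in Section 5.

**Notation.** We write $a_n\lesssim b_n$ if $a_n=O(b_n)$, and $a_n\asymp b_n$ if also $b_n=O(a_n)$. The letters $c,C$ denote positive constants that do not depend on $n$.

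## 2. The main asymptotic result

Let $X$ take values in $[0,1]^L$, let $Y$ be real, and put $\mu(x)=E(Y\mid X=x)$.

*Condition 1:* The pairs $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$.

*Condition 2:* $\sup_xE(Y^2\mid X=x)<\infty$.

*Condition 3:* $X$ has a density $f$ bounded away from zero and infinity.

Write $E_n$ for the sample average, $\langle g,h\rangle=E[g(X)h(X)]$, $\|g\|^2=\langle g,g\rangle$ and $\|g\|_n^2=E_n(g^2)$. The Lebesgue $L_p$ norm is $\|\cdot\|_p$, so $\|\cdot\|\asymp\|\cdot\|_2$.

Divide each coordinate axis into $J=J_n\to\infty$ intervals, with lengths uniformly of order $1/J$. Fix $m\ge1$, and let $G_l$ be the space of $C^{m-1}$ splines of degree $m$ on the $l$th partition. For $s\subset\{1,\dots,L\}$, let $G_s$ be the tensor product of the $G_l$, $l\in s$. Let $H_s$ be the space of square-integrable functions of $x_s=(x_l)_{l\in s}$.

Fix a collection $\mathcal S$ of such sets that is closed under taking subsets, with $d=\max_{s\in\mathcal S}|s|\ge1$. Put
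$$H=\sum_{s\in\mathcal S}H_s,\qquad G=\sum_{s\in\mathcal S}G_s,\qquad N=\dim G\asymp J^d.$$
The additive model has $d=1$ and the saturated model has $d=L$. Let $\mu^*$ and $\bar\mu$ be the projections of $\mu$ onto $H$ and $G$ in the norm $\|\cdot\|$, and set
$$\rho_n=\|\bar\mu-\mu^*\|=\inf_{g\in G}\|g-\mu^*\|.$$
A *least-squares solution* is a minimizer of $\sum_i\{Y_i-g(X_i)\}^2$ over $G$. The estimate $\hat\mu$ is the solution with the smallest norm $\|\cdot\|_2$.

Let $\mathcal T=\{s\in\mathcal S:|s|=d\}$. Let $\mathcal B$ be the union of the tensor product B-spline bases of the spaces $G_s$, $s\in\mathcal T$, each basis normalized to sum to one. Define
$$p_B=P\{B(X)>0\},\qquad Z_n=\sum_{B\in\mathcal B}e^{-np_B}.$$
The lower bound also needs the noise to be nondegenerate.

*Condition 4:* There is $c_0>0$ such that $P(|Y-y|\ge c_0\mid X=x)\ge c_0$ for all $x$ and $y$.

**Theorem 1.** *Suppose Conditions 1–3 hold.*

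(i) *If $N\log N\lesssim n$, then for every $\epsilon>0$,*
$$\|\hat\mu-\mu^*\|_n^2+\|\hat\mu-\mu^*\|^2=O_P\Big(\frac Nn+\rho_n^2+\frac{Z_n^{2m}}{N^{1-\epsilon}}\Big).$$

(ii) *If Condition 4 holds, $N/n\to0$ and $Z_n\ge\log N$, then with probability tending to one every least-squares solution $g$ satisfies*
$$\|g-\mu^*\|^2\ge\frac{Z_n^{2m}}{N(\log N)^{2m}}.$$

The constant in the hypothesis $N\log N\lesssim n$ is arbitrary. Unlike Theorem 1 of Huang (2003a), part (i) assumes no equivalence of norms and involves no supremum norm of an approximant. On the other hand, it is specific to splines, and Condition 3 adds an upper bound on the design density. That upper bound is not used when $n/(N\log N)$ exceeds a large constant, which covers the range of Huang's corollaries.

## 3. Application to the growth of the number of knots

The usual conclusion for spline regression is
$$\|\hat\mu-\mu^*\|_n^2+\|\hat\mu-\mu^*\|^2=O_P(N/n+\rho_n^2).\tag{1}$$

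**Corollary 1.** *Suppose Conditions 1–4 hold and $N/n\to0$. Let $\epsilon>0$. If $Z_n\le N^{1/(2m)-\epsilon}$, then (1) holds. If $Z_n\ge N^{1/(2m)+\epsilon}$, then $\|\hat\mu-\mu^*\|\to\infty$ in probability. The second case occurs whenever $n\le cN\log N$ with $c$ small enough.*

**Proof.** Since $p_B\asymp1/N$, we have $Z_n\gtrsim Ne^{-Cn/N}$. This gives the last assertion, and it shows that $N\log N\lesssim n$ in the first case. Now apply Theorem 1. □

Thus, for every $m\ge1$, the logarithm is needed even for consistency, as Huang (2003a) conjectured. No smoothness of $\mu$ and no other choice among the least-squares solutions can remove it.

For equally spaced knots the threshold is explicit. Suppose $f$ is continuous, and let $f_s$ be the density of $X_s$. Let $\phi_k$ be the minimum of $f_s$ over all $s\in\mathcal T$ and all closed $k$-dimensional faces of $[0,1]^s$, the $d$-dimensional face being the cube itself. Set
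$$\gamma^*=\max_{1\le k\le d}\frac{k-d/(2m)}{(m+1)^k\phi_k},\qquad \zeta(\gamma)=\max_{0\le k\le d}\{k-\gamma(m+1)^k\phi_k\}.$$

**Corollary 2.** *Suppose Conditions 1–4 hold, $f$ is continuous, the knots are equally spaced, $J^d/n\to0$, and $n/(J^d\log J)\to\gamma\in[0,\infty]$. If $\gamma>\gamma^*$, then (1) holds. If $\gamma<\gamma^*$, then $\|\hat\mu-\mu^*\|\to\infty$ in probability. For $0<\gamma<\gamma^*$,*
$$\|\hat\mu-\mu^*\|^2=J^{2m\zeta(\gamma)-d+o_P(1)}.$$

**Proof.** If $\gamma=\infty$, then $Z_n\to0$. Let $\gamma<\infty$. There are $O(J^k)$ B-splines whose support has the full length of $m+1$ intervals in exactly $k$ of their $d$ variables. Each such support touches a $k$-dimensional face, so $J^dp_B\ge(m+1)^k\phi_k-o(1)$.

Conversely, take the B-splines near a minimizing point whose supports are one interval long in the other $d-k$ variables. For every $\epsilon>0$, this gives at least $cJ^k$ B-splines with $J^dp_B\le(m+1)^k\phi_k+\epsilon$. Hence $Z_n=J^{\zeta(\gamma)+o(1)}$. Finally, $\zeta(\gamma)-d/(2m)$ has the sign of $\gamma^*-\gamma$, and Theorem 1 applies. □

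For additive models with uniform design, $\gamma^*=(2m-1)/\{2m(m+1)\}$. For cubic splines with two-factor interactions and uniform design, $\gamma^*=1/6$; this value is set by the edges of the square.

When $Z_n\to\infty$, the counting argument in Section 4.3 shows that, with probability tending to one, some B-spline vanishes at every observation. So in the range $0<\zeta(\gamma)<d/(2m)$, (1) holds although $\inf_{g\in G}\|g\|_n/\|g\|=0$. We do not decide the boundary case $\gamma=\gamma^*$.

## 4. Proof of Theorem 1

### 4.1. Preliminaries

Put $\lambda=n/J^d$. For $r\subset\{1,\dots,L\}$, an *$r$-cell* is a subset of $[0,1]^L$ obtained by restricting each $x_l$, $l\in r$, to one knot interval. It is a *full cell* if $r=\{1,\dots,L\}$. We ignore the null event that an observation lies on a cell boundary. Distances between points are $\ell_1$ distances, while for data and coefficient vectors $|\cdot|$ is the Euclidean norm.

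We use the local stability of B-splines (de Boor, 2001). For $u=\sum\beta_BB\in G_r$ and any $r$-cell $\delta$,
$$\max\{|\beta_B|:\delta\subset\operatorname{supp}B\}\asymp\sup_\delta|u|\asymp J^{|r|/2}\|u1_\delta\|_2.\tag{2}$$
By taking tensor products, this holds in any fixed number of variables.

Let $g_r$ denote the Lebesgue average of $g$ over the variables outside $r$. If $g\in G$, then $g_r\in G_r$ and $\|g_r\|_2\le\|g\|_2$. The ANOVA decomposition for Lebesgue measure gives
$$g=\sum_{t\in\mathcal S}\sum_{r\subset t}(-1)^{|t\setminus r|}g_r=\sum_{r\in\mathcal S}c_rg_r,\qquad c_s=1\text{ for }s\in\mathcal T.\tag{3}$$
From (2) and (3),
$$\|g\|_\infty^2\lesssim N\|g\|^2,\qquad g\in G.\tag{4}$$

If $u\ne0$ is a polynomial on $[0,1]^k$ of degree at most $m$ in each variable, then
$$\int|u|^{-q}\le C_{k,m,q}\|u\|_\infty^{-q},\qquad0<q<1/m.\tag{5}$$
For $k=1$ this follows from the Remez inequality $\operatorname{Leb}\{|u|\le\alpha\|u\|_\infty\}\le4\alpha^{1/m}$. For $k>1$, let $x^*$ maximize $|u|$. The integral over $x_k$ is at most $C|u(x_1,\dots,x_{k-1},x_k^*)|^{-q}$, and induction gives (5).

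### 4.2. Upper bound

Since $E\|\bar\mu-\mu^*\|_n^2=\rho_n^2$, it suffices to bound $\hat\mu-\bar\mu$. Put $Sg=(g(X_i))_{i\le n}$ and $\xi=(Y_i-\bar\mu(X_i))_{i\le n}$. For an orthonormal basis $(\varphi_j)$ of $G$, the variables $\xi_i\varphi_j(X_i)$ have mean zero, and $\sum_j\varphi_j^2\lesssim N$ by (4). Taking second moments gives
$$\sup_{h\in G}\frac{|\xi\cdot Sh|}{n\|h\|}=O_P(\sqrt{N/n}).\tag{6}$$

Theorem 1 of Cohen et al. (2013) and (4) give
$$P\Big\{\sup_{g\in G}\big|\|g\|_n^2/\|g\|^2-1\big|>1/2\Big\}\le2Ne^{-c\lambda}.$$
If $\lambda\ge C_1\log N$ with $C_1$ large, this probability tends to zero. Then (1) follows from (6) and the identity $n\|\hat\mu-\bar\mu\|_n^2=\xi\cdot S(\hat\mu-\bar\mu)$. Splitting the sequence in two, we may therefore assume
$$\lambda\asymp\log N\asymp\log n.\tag{7}$$

For $s\in\mathcal T$, call an $s$-cell $\delta$ *bad* if
$$\|u1_\delta\|_n^2<\kappa\|u1_\delta\|^2\quad\text{for some }u\in G_s.$$
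Here $\kappa=\kappa(\tau)$ is the constant of Lemma 2, and $\tau>0$ will be chosen small. Call a B-spline of $G_s$ *bad* if all the $s$-cells in its support are bad. Let $D_s$ be the union of the bad $s$-cells, $D=\bigcup_{s\in\mathcal T}D_s$, and $I=\{i:X_i\in D\}$. Let $U$ be the span of the bad B-splines.

Put $R=\lceil\log n\rceil^2$. Two observations are *neighbours* if, for some $t\subset\{1,\dots,L\}$ with $|t|=d$, their $t$-cells are within distance $R/J$. The connected components of $I$ under this relation are the *clusters*.

All observations in the support of a bad B-spline belong to one cluster. Hence the matrix $\mathbf B=(B(X_i))_{i\le n,\ B\text{ bad}}$ is block diagonal over clusters, apart from zero rows and columns. Let $\sigma_{\mathcal C}$ be the smallest nonzero singular value of the block of cluster $\mathcal C$, with $\sigma_{\mathcal C}=\infty$ if there is none. Let $Q$ be the orthogonal projection of $\mathbb R^n$ onto $(SU)^\perp$. It is block diagonal over clusters, and it is the identity on the coordinates outside $I$.

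Define bilinear forms on $G$ by
$$\pi(g,h)=J^d\sum_{B\text{ bad}}\int gB\int hB,\qquad a(g,h)=n^{-1}QSg\cdot Sh+\pi(g,h).$$
Section 5 provides an event $\Omega_n$, which depends only on the design and has probability tending to one. On it,
$$\|g\|_n^2\lesssim\|g\|^2\lesssim a(g,g)\ \ (g\in G),\qquad\max_{\mathcal C}|\mathcal C|\lesssim\lambda,\qquad\operatorname{Leb}(D)+|I|/n\lesssim1/R.\tag{8}$$
For $y\in\mathbb R^n$, define $Vy\in G$ by $a(Vy,h)=n^{-1}Qy\cdot Sh$ for all $h\in G$. Lemmas 1, 5 and 6 show that
$$\|\bar\mu\|_\infty\lesssim1,\qquad\|Vy\|_\infty\le N^{o(1)}\max_i|y_i|\ \text{ on }\Omega_n,\tag{9}$$
$$E\Big[1_{\Omega_n}\sum_{\mathcal C}\sigma_{\mathcal C}^{-q}\Big]\le N^{C_2\tau+o(1)}Z_n\qquad(0<q<1/m),\tag{10}$$
where $C_2$ does not depend on $\tau$ or $q$. We work on $\Omega_n$.

*Decomposition:* Let $v=V\xi$. In its defining equation, take $h$ to be the Lebesgue projection of $v$ onto $U$. This gives $\pi(v,v)=0$, so $Q(\xi-Sv)$ is orthogonal to $SG$. Put $\beta=\mathbf B^+(\xi-Sv)$, using the Moore–Penrose inverse, and $u=\sum_{B\text{ bad}}\beta_BB$. The residual vector of $\bar\mu+v+u$ is $Q(\xi-Sv)$, so this function is a least-squares solution.

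Suppose $g\in G$ and $Sg=0$. The part $g'$ of $g$ that is Lebesgue-orthogonal to $U$ has $a(g',g')=0$, so $g\in U$. Thus $\ker S$ consists of functions supported in $D$. We obtain $\hat\mu$ from $\bar\mu+v+u$ by subtracting its Lebesgue projection onto $\ker S$. Hence
$$\|\hat\mu-\bar\mu\|^2\lesssim\|v\|^2+\|u\|^2+\|\bar\mu1_D\|^2.$$
The last term is $O(1/R)=O(N/n)$.

*Stable component:* We have $|\xi-Q\xi|^2\le\sum_{i\in I}\xi_i^2$. The conditional mean of this sum, given the design, is $O(n/R)$. By (6) and (8),
$$\|v\|^2\lesssim a(v,v)=n^{-1}Q\xi\cdot Sv=O_P(\sqrt{N/n})\,\|v\|.$$
So $\|v\|^2=O_P(N/n)$.

*Unstable component:* Write $\xi=S(\mu-\bar\mu)+\varepsilon$. By (9), $\|VS(\mu-\bar\mu)\|_\infty\le N^{o(1)}$. Let $k_x\in G$ represent evaluation at $x$ in the inner product $a$. Then $V\varepsilon(x)=n^{-1}\varepsilon\cdot QSk_x$. Its conditional mean is zero, and its conditional variance is at most $Ca(k_x,k_x)/n\lesssim N/n$, by (4) and (8). So each $\xi_i-v(X_i)$ has conditional second moment at most $N^{o(1)}$.

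By (2) and the block structure,
$$\|u\|^2\lesssim N^{-1}\sum_{\mathcal C}\sigma_{\mathcal C}^{-2}\sum_{i\in\mathcal C}\{\xi_i-v(X_i)\}^2.$$
Therefore
$$E(\|u\|^2\mid X_1,\dots,X_n)\le N^{-1+o(1)}\Big(\sum_{\mathcal C}\sigma_{\mathcal C}^{-q}\Big)^{2/q}.$$
Now use (10), Markov's inequality and $Z_n\lesssim N$. Taking $q$ close to $1/m$ and $\tau$ small gives $\|u\|^2=O_P(N^{\epsilon-1}Z_n^{2m})$. The bound in the empirical norm follows from (8). This proves (i). □

### 4.3. Lower bound

Since $Z_n\ge1$, we have $\lambda\lesssim\log N$ and $\max_Bnp_B^2\to0$. Classify the B-splines by $s\in\mathcal T$ and by their indices modulo $m+1$. Within a class the supports have disjoint interiors. Some class $\mathcal F$, contained in one $G_s$, satisfies $\sum_{B\in\mathcal F}e^{-np_B}\gtrsim Z_n$.

Call the first $n'=n-J^d$ observations *early* and the others *late*. Call $B\in\mathcal F$ *empty* if its support contains no early observation. These events are pairwise negatively correlated, and their probabilities sum to $Z'=\sum_{\mathcal F}(1-p_B)^{n'}\gtrsim Z_n$. By Chebyshev's inequality, $(1+o_P(1))Z'$ members of $\mathcal F$ are empty.

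Say that a point $x$ is *determined* by a set of points if every $g\in G$ that vanishes on the set also vanishes at $x$. The determined points in a full cell are the common zeros of some polynomials, so they form either the whole cell or a null set.

For each $B\in\mathcal F$, fix an $s$-cell $\delta_B$ that lies outside the support of $B$ and shares a face of codimension one with it. Call $B$ *exposed* if it is empty and at least half the volume of $\delta_B$ is determined by the early observations. By Lemma 7, an empty $B$ fails to be exposed with conditional probability $o(1)$, uniformly in $B$. So at least $Z'/2$ members of $\mathcal F$ are exposed, with probability tending to one. Condition on such an early design.

Let $w=\sqrt{\log N}/Z_n$, so $w\to0$. For exposed $B$, consider the open layers of thickness $w/J$ inside $\operatorname{supp}B$ that lie against the determined full cells of $\delta_B$. Let $\Sigma_B$ be their union. Then $P(X\in\Sigma_B)\asymp wJ^{-d}$, and $B>0$ on $\Sigma_B$.

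Suppose $h\in G$ vanishes at the early observations. On a line through $\Sigma_B$ normal to the common face, $h$ is a $C^{m-1}$ spline that vanishes on one side of a knot. On the next interval it is therefore a multiple of the $m$th power of the distance to that knot. By (4),
$$\sup_{\Sigma_B}|h|\lesssim w^m\|h\|_\infty\lesssim w^m\sqrt N\,\|h\|.\tag{11}$$

Consider the event that $\operatorname{supp}B$ receives exactly one late observation and that this observation lies in $\Sigma_B$. Its probability is
$$J^dP(X\in\Sigma_B)(1-p_B)^{J^d-1}\asymp w.$$
For distinct exposed $B,B'$, the joint probability is at most the product of the two probabilities divided by $(1-p_B)(1-p_{B'})$. Let $I_0$ be the set of late observations arising from these events. Since $wZ'\to\infty$, Chebyshev's inequality gives $|I_0|\to\infty$ in probability.

For each $i\in I_0$, some B-spline is nonzero at $X_i$ and zero at every other observation. So every least-squares solution $g$ has $g(X_i)=Y_i$ for $i\in I_0$, and also solves the least-squares problem with $I_0$ deleted. Let $g^0$ be the solution of this reduced problem that is nearest to $\bar\mu$ in $\|\cdot\|$. Then $g-g^0$ vanishes at the early observations, and by orthogonality
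$$\|g-\mu^*\|\ge\|g-\bar\mu\|\ge\|g-g^0\|.$$
Given the whole design and the responses outside $I_0$, Condition 4 shows that $|Y_i-g^0(X_i)|\ge c_0$ for some $i\in I_0$, except with probability at most $(1-c_0)^{|I_0|}$. Then (11) gives $\|g-g^0\|^2\gtrsim w^{-2m}/N$ for all solutions $g$ at once. This implies (ii). □

## 5. Comparison of the empirical and theoretical inner products

We assume (7) in Sections 5.2–5.4. Three general ideas are borrowed. Conjugation by weights goes back to Combes and Thomas (1973). Treating atypical sites separately is familiar from the spectral theory of sparse random graphs (Feige and Ofek, 2005). Fractional moments of an inverse were used by Aizenman and Molchanov (1993).

### 5.1. Reproducing kernels

**Lemma 1.** *Let $A$ be the operator on $L_2([0,1]^L)$ given by multiplication by $f$ plus integral operators with symmetric kernels $A_s(x_s,y_s)$, $s\in\mathcal T$. Suppose that $|A_s|\lesssim J^d$, that $A_s=0$ when $|x_s-y_s|>C/J$, and that $\int gAg\gtrsim\|g\|^2$ on $G$. Then the reproducing kernel $K$ of $G$ for the inner product $\int gAh$ satisfies*
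$$|K(x,y)|\lesssim\sum_{r\in\mathcal S}J^{|r|}e^{-cJ|x_r-y_r|}.\tag{12}$$
*In particular, $\|\bar\mu\|_\infty\lesssim1$.*

For saturated models the last assertion is known; see Huang (2003b).

**Proof.** Fix $x,y$ and a small $\theta>0$. Put
$$\psi(z)=\tfrac12\log(1+\theta^3Je^{-\theta J|z|}),\qquad\omega_l(z)=e^{\psi(z-x_l)-\psi(z-y_l)},\qquad\omega=\bigotimes_l\omega_l.$$
The function $\log\omega_l$ is $\theta J$-Lipschitz. Since $\int(e^\psi-1)^2\le\int(e^{2\psi}-1)\le2\theta^2$, we also have $\|\omega_l^{\pm1}-1\|_2\le3\theta$.

Conjugation by these weights changes each of the following operators by $O(\theta)$ in norm:

- multiplication by $f$, which is unchanged;
- averaging $\mathcal E_l$ over the $l$th variable, by the bound on $\omega_l^{\pm1}-1$;
- an operator in the variables $r$ with kernel $O(J^{|r|}e^{-cJ|z-z'|})$, by the Lipschitz bound and Schur's test.

The Lebesgue projection $\Pi_l$ onto $G_l$ is of the third kind, because the inverse of the B-spline Gram matrix decays exponentially (Demko, 1977). The Lebesgue projection onto $G$ is
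$$\Pi=\sum_{t\in\mathcal S}\bigotimes_{l\in t}(\Pi_l-\mathcal E_l)\bigotimes_{l\notin t}\mathcal E_l.$$
Each $A_s$ is a tensor product of an operator of the third kind with averages. So conjugation by $\omega$ changes $\Pi$ and $T=\Pi A\Pi+\mathrm{Id}-\Pi$ by $O(\theta)$. Since $T\ge c\,\mathrm{Id}$, we can fix $\theta$ so that $\omega T^{-1}\Pi\omega^{-1}$ is bounded uniformly in $n,x,y$.

The operator $T^{-1}\Pi$ has kernel $K$. On $G$, evaluation at a point is integration against a polynomial supported on the full cell of that point, with $L_2$ norm $O(J^{L/2})$. Also, $\omega$ varies by a bounded factor on each full cell. Hence
$$|K(x,y)|\lesssim J^L\frac{\omega(y)}{\omega(x)}\lesssim\prod_{l=1}^L\big(1+Je^{-\theta J|x_l-y_l|}\big).$$
Apply (3) to $K(x,\cdot)\in G$. Averaging over $y_l$ replaces the $l$th factor by a constant, and expanding the remaining products gives (12). When $A$ is multiplication by $f$, we have $\bar\mu(x)=\int K(x,y)\mu(y)f(y)\,dy$, which is bounded by (12). □

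### 5.2. Bad cells

Let $0<\eta<1/2$. For $s\in\mathcal T$, call an $s$-cell *irregular* if it satisfies the definition of a bad cell with $1-\eta$ in place of $\kappa$. We will have $\kappa<1/2$, so bad cells are irregular. Both properties are preserved when observations are deleted, provided the factor $1/n$ in $\|\cdot\|_n^2$ is kept.

**Lemma 2.** *Let $\delta_1,\dots,\delta_k$ be distinct $s$-cells, with $s\in\mathcal T$ and $k$ fixed. The following hold, also after a fixed number of observations are deleted.*

(a) *All the cells are irregular with probability $O(n^{-ck})$, where $c>0$ depends on $\eta$ but not on $k$.*

(b) *For each $\tau\in(0,1)$ there is $\kappa\in(0,1/2)$ such that all the cells are bad with probability $O(\exp\{-(1-\tau)n\sum_jP(X\in\delta_j)\})$.*

**Proof.** A Poisson variable with integer mean is at most its mean with probability at least $1/2$. By monotonicity, we may therefore use a Poisson sample size at the cost of a factor 2. The cells are then independent, so it suffices to treat one cell $\delta$.

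On $\delta$, the space $G_s$ has an orthonormal basis of $(m+1)^d$ polynomials, each $O(J^{d/2})$. Bernstein's inequality, applied to the entries of their empirical Gram matrix, bounds the probability of irregularity by $Ce^{-c\lambda}$. This gives (a).

For (b), let $\tau'>0$ be small. By (5), there is $\alpha\in(0,1)$ such that $P(|u(X)|\le\alpha\mid X\in\delta)\le\tau'$ whenever $u\in G_s$ and $\sup_\delta|u|=1$. Take an $\alpha/2$-net of these polynomials in the supremum norm on $\delta$, of bounded cardinality. Suppose that for each $u$ in the net, at least $\tau'nP(X\in\delta)$ observations lie in $\delta\cap\{|u|>\alpha\}$. Then $\delta$ is not bad for $\kappa=\tau'\alpha^2/4$.

Each of these counts is Poisson with mean at least $(1-2\tau')nP(X\in\delta)$. For $0<z<1$ we have $P\{\mathrm{Poi}(\nu)\le z\nu\}\le e^{-\nu(1-z+z\log z)}$. This gives (b) when $\tau'$ is small. □

Let $W_s\supset D_s$ be the union of those supports of B-splines of $G_s$ that contain an irregular $s$-cell.

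**Lemma 3.** *There are constants $C,M$ and a design event $\Omega_n$, with $P(\Omega_n)\to1$, on which the following hold.*

(a) *For every $r\subset\{1,\dots,L\}$, each $r$-cell contains at most $CnJ^{-|r|}$ observations if $|r|\le d$, and at most $C$ observations if $|r|>d$.*

(b) *Each cluster meets at most $M$ bad cells.*

(c) *For $s\in\mathcal T$ and $l\in s$, every line parallel to the $l$th axis meets $W_s$ in length at most $C/R$.*

(d) *If $r,t\in\mathcal S$ are not the same member of $\mathcal T$, then $|(E_n-E)(uu')|\le\lambda^{-1/4}\|u\|\|u'\|$ for all $u\in G_r$ and $u'\in G_t$.*

**Proof.** The binomial Chernoff bound gives (a) with probability $1-O(n^{-2})$. Indeed, the expected counts are at least of order $\log n$ when $|r|\le d$, and they are $O(\lambda/J)$ otherwise.

For (b) we use the following fact.

(∗) A cluster that meets at least $j$ bad cells has a connected subset of at most $2j$ observations that meets at least $j$ bad cells.

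To see this, grow the subset from one observation. Observations in a common bad cell are neighbours. So, as long as the cluster has an observation in a bad cell not yet met, some such observation is within two steps of the current subset. Adding at most two observations then gains a new cell.

By counting spanning trees, the expected number of connected $k$-tuples of observations is $O(n(\lambda R^d)^{k-1})$. Given such a tuple, there are boundedly many choices of $M$ cells that it meets. In each choice, at least $M/|\mathcal T|$ cells belong to the same $s$. Apply Lemma 2(a) to the remaining observations. The probability that (b) fails is
$$O\big(n(\lambda R^d)^{2M}n^{-cM/|\mathcal T|}\big),$$
which tends to zero for large $M$.

Similarly, for a large constant $M'$, with probability tending to one no row of $R$ consecutive $s$-cells contains $M'$ irregular cells. Every $s$-cell in $W_s$ is within a bounded number of cells of an irregular one. This gives (c).

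For (d), expand $u$ on each $r$-cell in monomials rescaled to the cell and multiplied by $J^{|r|/2}$. Expand $u'$ likewise. The Euclidean norms of the coefficient vectors are equivalent to $\|u\|$ and $\|u'\|$. It thus suffices to bound the operator norms of finitely many matrices $\sum_i(F_i-EF_i)$, with rows indexed by $r$-cells and columns by $t$-cells. Here $F_i$ has a single nonzero entry, of size $O(n^{-1}J^{(|r|+|t|)/2})$, located at the cells containing $X_i$.

By symmetrization, the expected norm is at most a constant times that of $\sum_i\chi_iF_i$, where the $\chi_i$ are independent standard normal variables. Given the design, this matrix has independent centered Gaussian entries. Under (a), the row and column sums of their variances are $O(1/\lambda)$. A single variance is $O(\lambda^{-2})$ if $|r\cup t|>d$. Otherwise $|r\cap t|<d$, and the variance is $O(J^{|r\cap t|}/n)=O(\lambda^{-2})$.

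Theorem 3.1 of Bandeira and van Handel (2016) bounds the expected norm of such a Gaussian matrix, with at most $n$ rows and columns, by $C(\sigma_1+\sigma_2+\sigma_*\sqrt{\log n})$. Here $\sigma_1^2$ and $\sigma_2^2$ are the largest row and column sums of variances, and $\sigma_*^2$ is the largest variance. By (7), this bound is $O(\lambda^{-1/2})$. The event where (a) fails contributes $O(1/n)$ to the expectation. Markov's inequality now gives (d). □

Through Section 5.3 we work on $\Omega_n$, where all $O$ and $o$ terms are deterministic. By (a), (2) and (3), $\|g\|_n\lesssim\|g\|$ on $G$. By (a) and (b), $|\mathcal C|\lesssim\lambda$ for every cluster.

For $e\in\mathbb R^I$, let $e_{\mathcal C}$ be its restriction to $\mathcal C$, and put $\|e\|_*=\max_{\mathcal C}\lambda^{-1/2}|e_{\mathcal C}|$. For every $r$-cell $\delta$ with $r\in\mathcal S$,
$$\frac{J^{|r|}}n\sum_{i\in I:\,X_i\in\delta}|e_i|\lesssim R^{|r|-d}\|e\|_*.\tag{13}$$
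To prove this, choose $t\supset r$ with $|t|=d$. Cover $\delta$ by $O((J/R)^{d-|r|})$ sets of diameter at most $R/J$ in the variables $t$. Each set meets at most one cluster, and a cluster contributes $O(\lambda\|e\|_*)$ to the sum.

Taking $r=\emptyset$ and $e_i\equiv1$ in (13) gives $|I|/n\lesssim1/R$. Part (c) gives $\operatorname{Leb}(D)\lesssim1/R$. Moreover,
$$\|u1_{W_s}\|+\|u1_{D_s}\|_n=o(1)\|u\|\qquad(u\in G_r,\ r\in\mathcal S,\ s\in\mathcal T,\ r\ne s).\tag{14}$$
For the first term, apply (c) with $l\in s\setminus r$. For the second, by (2) it suffices that each $r$-cell contains $o(nJ^{-|r|})$ observations from $D_s$. If $|r|<d$, this follows from (13). If $|r|=d$, these observations lie in one cluster, and hence in at most $M$ bad $s$-cells. Since $|r\cup s|>d$, part (a) shows that there are at most $CM$ of them.

### 5.3. Stability

Define
$$b(g,h)=E_n(gh1_{D^c})+\pi(g,h),$$
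$$b_0(g,h)=\langle g,h\rangle+\sum_{s\in\mathcal T}\big\{E_n(g_sh_s1_{D_s^c})-\langle g_s,h_s\rangle\big\}+\pi(g,h).$$
The form $a-b$ is positive semidefinite, so the next lemma completes the proof of (8).

**Lemma 4.** *If $\eta$ is small enough in terms of $\kappa$, then on $\Omega_n$, uniformly over $g,h\in G$,*
$$|b(g,h)-b_0(g,h)|=o(1)\|g\|\|h\|,\qquad b_0(g,g)\asymp\|g\|^2.$$

**Proof.** The difference $b(g,h)-b_0(g,h)$ equals
$$(E_n-E)\Big(gh-\sum_{s\in\mathcal T}g_sh_s\Big)-E_n\Big(gh1_D-\sum_{s\in\mathcal T}g_sh_s1_{D_s}\Big).$$
Expand $g$ and $h$ by (3). The first term is $o(1)\|g\|\|h\|$ by Lemma 3(d). The second is bounded by a constant times a sum of terms $E_n(|g_rh_t|1_{D_s})$ with $(r,t)\ne(s,s)$. Each of these is $o(1)\|g\|\|h\|$ by (14).

The upper bound on $b_0$ follows from (2) and Lemma 3(a). For the lower bound, fix $s\in\mathcal T$ and $u\in G_s$. Let $\pi_s$ be the part of $\pi$ that comes from the B-splines of $G_s$; note that $\pi_s(g,g)=\pi_s(g_s,g_s)$.

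On $D_s$ write $u=u'+u''$. Here $u'$ collects the terms of $u$ with bad B-splines, and $u''$ collects the other terms whose support contains a bad $s$-cell. Each B-spline in $u''$ has an $s$-cell of $W_s\setminus D_s$ in its support, so (2) gives $\|u''\|\lesssim\|u1_{W_s\setminus D_s}\|$. Since $u'$ is supported in $D_s$, (2) and the Cauchy–Schwarz inequality give
$$\|u'\|_2^2=\int uu'-\int u''u'\lesssim\|u'\|_2\big\{\pi_s(u,u)^{1/2}+\|u''\|_2\big\}.$$
Hence $\|u1_{W_s}\|^2\lesssim\|u1_{W_s\setminus D_s}\|^2+\pi_s(u,u)$, with a constant independent of $\kappa$ and $\eta$.

The $s$-cells in $W_s\setminus D_s$ are not bad, and those outside $W_s$ are not irregular. Therefore, for some $c\in(0,1)$ independent of $\eta$,
$$\|u1_{D_s^c}\|_n^2+\pi_s(u,u)-\|u\|^2\ge-(1-c\kappa)\|u1_{W_s}\|^2-\eta\|u\|^2.\tag{15}$$

The sets $W_s^\circ=W_s\setminus\bigcup_{t\in\mathcal T,\,t\ne s}W_t$ are disjoint. By (3) and (14), $\|g_s1_{W_s}-g1_{W_s^\circ}\|=o(1)\|g\|$. Consequently
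$$\sum_{s\in\mathcal T}\|g_s1_{W_s}\|^2\le(1+o(1))\|g\|^2.$$
Summing (15) with $u=g_s$ gives $b_0(g,g)\ge(c\kappa-C\eta-o(1))\|g\|^2$. □

**Lemma 5.** *On $\Omega_n$, $\|Vy\|_\infty\le N^{o(1)}\max_i|y_i|$ for all $y\in\mathbb R^n$.*

**Proof.** We first check that Lemma 1 applies to $b_0$. Let $\nu_s$ be the empirical distribution of $X_s$ restricted to $D_s^c$, minus the true distribution of $X_s$. Its total variation on each $s$-cell $\delta$ is $O(J^{-d})$. Let $\Lambda_\delta=O(J^d)$ be the Lebesgue reproducing kernel of the restriction of $G_s$ to $\delta$, extended by zero. Then $b_0$ is represented by the kernels
$$A_s(x_s,x_s')=\sum_\delta\int\Lambda_\delta(x_s,z)\Lambda_\delta(x_s',z)\,d\nu_s(z)+J^d\sum_{B\in G_s\text{ bad}}B(x)B(x').$$
These satisfy the hypotheses of Lemma 1, so the reproducing kernel $K$ of $b_0$ satisfies (12). With Lemma 3(a), this gives
$$\sup_x\big\{\|K(x,\cdot)\|_1+E_n|K(x,\cdot)|\big\}\lesssim1.\tag{16}$$

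For $e\in\mathbb R^I$, put $\mathcal Ke=n^{-1}\sum_{j\in I}K(\cdot,X_j)e_j$. Summing (13) over cells against the weights in (12) gives
$$\|\mathcal Ke\|_\infty\lesssim\|e\|_*,\qquad\max_{i\in\mathcal C}|\mathcal K(e-e_{\mathcal C})(X_i)|\lesssim(R^{-1}+e^{-cR})\|e\|_*.\tag{17}$$
In the second bound, the terms with $|r|<d$ give $R^{-1}$. When $|r|=d$, the $r$-cells of the other clusters are farther than $R/J$ from that of $X_i$, which gives $e^{-cR}$.

Let $T_1$ and $T_2$ be the operators on $G$ that represent $a-b$ and $b-b_0$ in the inner product $b_0$:
$$T_1g=\mathcal K(QSg)_I,\qquad T_2g(x)=b(g,K(x,\cdot))-g(x).$$
The operator $T_2$ has norm $o(1)$ in $L_2$ by Lemma 4, and norm $O(1)$ in $L_\infty$ by (16). Since $T_1$ is positive semidefinite for $b_0$, the operator $(\mathrm{Id}+T_1)^{-1}$ has norm $O(1)$ in $L_2$.

We claim that $(\mathrm{Id}+T_1)^{-1}$ also has norm $O(1)$ in $L_\infty$. Let $g+T_1g=h$ and $e=(QSg)_I$. Because $Q$ is a block diagonal orthogonal projection,
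$$|e_{\mathcal C}|^2=e_{\mathcal C}\cdot Sg=e_{\mathcal C}\cdot Sh-e_{\mathcal C}\cdot S\mathcal Ke_{\mathcal C}-e_{\mathcal C}\cdot S\mathcal K(e-e_{\mathcal C}).$$
Here $e_{\mathcal C}\cdot S\mathcal Ke_{\mathcal C}\ge0$, since $K$ is positive semidefinite. By (17) and $|\mathcal C|\lesssim\lambda$, it follows that $\|e\|_*\le C\|h\|_\infty+o(1)\|e\|_*$. Hence $\|g\|_\infty=\|h-\mathcal Ke\|_\infty\lesssim\|h\|_\infty$, as claimed.

Now let $\max_i|y_i|\le1$. We have
$$(\mathrm{Id}+T_1+T_2)Vy=h,\qquad h=n^{-1}\sum_iK(\cdot,X_i)(Qy)_i.$$
Using (16) for $i\notin I$ and (17) for $i\in I$, we get $\|h\|_\infty\lesssim1$. Put $F=-(\mathrm{Id}+T_1)^{-1}T_2$. Its norm is $O(1)$ in $L_\infty$ and at most $\epsilon_n$ in $L_2$, for some positive $\epsilon_n\to0$. Then $Vy=\sum_{k\ge0}F^k(\mathrm{Id}+T_1)^{-1}h$, and (4) gives
$$\|Vy\|_\infty\lesssim\sum_{k\ge0}\min\{C^k,\sqrt N\epsilon_n^k\}.$$
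Splitting the sum at $k=\lceil\log N/\log(1/\epsilon_n)\rceil=o(\log N)$ shows that it is $N^{o(1)}$. □

### 5.4. Small singular values

**Lemma 6.** *The bound (10) holds.*

**Proof.** For $k$ points $x^1,\dots,x^k$, let $\Psi(x^1,\dots,x^k)$ be the sum of $|\Delta|^{-q}$ over all nonzero minors $\Delta$ of the matrix $(B(x^j))_{j\le k,\,B\in\mathcal B}$. We first show that, for fixed $k$,
$$E\{\Psi(X_1,\dots,X_k)\mid\text{the full cells containing }X_1,\dots,X_k\}\lesssim1.\tag{18}$$
On a given product of full cells, only boundedly many minors are not identically zero. Each is a polynomial of degree at most $m$ in every variable.

Since B-splines sum to one, each $B\in\mathcal B$ is a sum of $L$-variate tensor product B-splines with coefficients 0 or 1. By multilinearity, a minor is a combination of tensor product B-splines in all its variables with *integer* coefficients. If it is not identically zero on the product of cells, then by (2) its supremum there is at least a positive constant. Now (5) and Condition 3 give (18).

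On $\Omega_n$, the block of a cluster has at most $M_1=M(m+1)^d$ nonzero columns, and its entries lie in $[0,1]$. If its rank is positive, choose a nonsingular square submatrix of order equal to the rank, with determinant $\Delta$. The smallest singular value of this submatrix is at most $\sigma_{\mathcal C}$ and at least $c|\Delta|$. By (∗), its rows can be completed to a connected subset of the cluster with at most $2M+M_1$ observations. Therefore
$$1_{\Omega_n}\sum_{\mathcal C}\sigma_{\mathcal C}^{-q}\lesssim\sum_{k\le2M+M_1}\ \sum_{(i_1,\dots,i_k)\text{ connected}}\Psi(X_{i_1},\dots,X_{i_k})\sum_{B\in\mathcal B}1\{B(X_{i_1})>0,\ B\text{ bad}\},$$
where the indices in each tuple are distinct.

A bad $B$ stays bad when the tuple is deleted. That event is independent of the tuple, and it has probability $O(e^{-(1-\tau)np_B})$ by Lemma 2(b). The event that the tuple is connected and $B(X_{i_1})>0$ depends only on full cells, and it has probability $O(p_B(R/J)^{d(k-1)})$. By (18), the expectation in (10) is at most a constant times
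$$\sum_{k\le2M+M_1}\ \sum_{B\in\mathcal B}np_B(\lambda R^d)^{k-1}e^{-(1-\tau)np_B}.$$
By (7), $\max_Bnp_B\le C_2\log N$ with $C_2$ independent of $\tau$ and $q$. This proves (10). □

### 5.5. Determined points

The last lemma does not use (7).

**Lemma 7.** *Let $s\in\mathcal T$, let $B$ be a B-spline of $G_s$, and let $\delta$ be an $s$-cell outside its support. Draw at least $n/2$ independent points from the distribution $P'$ of $X$ given $B(X)=0$. The expected fraction of the volume of $\delta$ that they do not determine is $O(1/\lambda+1/J)$, uniformly in $B$ and $\delta$.*

**Proof.** We use a standard exchangeability bound. Take a function space of dimension $k$ and $\nu+1$ independent, identically distributed points. At most $k$ of the points can have the property that some function in the space is nonzero there and zero at all the others. So the last point has this property with probability at most $k/(\nu+1)$.

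Split the sample into groups $0,\dots,d$, each of size at least $cn$. Let $\Theta_j$ be the set of points not determined by groups $0,\dots,j$. For $r\subset s$, let $\delta_r$ be the $r$-cell containing $\delta$. We show by induction on $j=|r|$ that
$$E\operatorname{Leb}(\Theta_j\cap\delta_r)\lesssim(1/\lambda+1/J)\operatorname{Leb}(\delta_r).\tag{19}$$
The case $r=s$ is the lemma.

Let $z$ be uniform on $[0,1]^L$ and independent of the sample. For $t\subset r$, let $x^{(t)}$ be $x$ with its coordinates in $r\setminus t$ replaced by those of $z$. If $x$ is uniform on $\delta_r$, then $x^{(t)}$ is uniform on $\delta_t$. Put
$$\Gamma=\{x\in\delta_r:x^{(t)}\notin\Theta_{j-1}\text{ for all }t\subsetneq r\},$$
which is the whole cube when $j=0$. The sets $\Theta_j$ decrease, so the induction hypothesis bounds $E\operatorname{Leb}(\delta_r\setminus\Gamma)$ by a constant times the right side of (19).

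If $g\in G$ vanishes on groups $0,\dots,j-1$, then for $x\in\Gamma$,
$$g(x)=\sum_{t\subset r}(-1)^{|r\setminus t|}g(x^{(t)}).$$
The operator on the right annihilates $G_{s'}$ unless $s'\supset r$, and in that case it maps $G_{s'}$ into itself. For $s'\in\mathcal S$ with $s'\supset r$, the restriction of $G_{s'}$ to $\delta_r$ has dimension $O(J^{d-j})$. So the functions $g1_\Gamma$ form a space of dimension $O(J^{d-j})$, and this space is independent of group $j$. The exchangeability bound gives
$$E\,P'(\Gamma\cap\Theta_j)\lesssim J^{d-j}/n\asymp\operatorname{Leb}(\delta_r)/\lambda.$$
Outside $\operatorname{supp}B$, Lebesgue measure is at most a constant times $P'$. The support of $B$ occupies a fraction $O(1/J)$ of $\delta_r$ if $r\ne s$, and a null fraction if $r=s$. This proves (19). □
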